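# The Price of On-line-to-Batch Conversion for Path Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost by deriving guarantees for structured prediction ensembles from regret bounds. Consider $p$ experts, $l$ substructures, $T$ examples and the normalized Hamming loss, and let $\rho=\log(3+\min\{T,\log(pl)\})$. For every graph of path experts, the optimal average regret is within a factor $O(\sqrt\rho)$ of the optimal expected excess risk of learners that return a random path of the graph. It is within a factor $O(\rho)$ of that of unrestricted learners. For all $T$ and $2\le p\le l$, a single graph, with repeated edge labels, attains both factors. On that graph, a learner allowed to return other paths beats every learner confined to the graph by a factor of order $\sqrt\rho$. For two experts, this last factor is also the largest possible.

## 1. Introduction

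An ensemble of structured predictors can follow a different expert at each position of the output. Cortes, Kuznetsov & Mohri (2014) call such a combination a *path expert*. They represent the admissible combinations by the paths of a graph, run an on-line algorithm over these paths, and convert its distributions into a batch predictor. Their Theorem 2 bounds the excess risk by the average regret plus a confidence term, and they note that this extends to any graph expressing prior constraints.

There are three ways to improve such a guarantee. One can use a better on-line algorithm. One can abandon regret and analyze a batch learner that still returns a distribution over admissible paths. Finally, one can let the learner predict outside the graph, as a position-wise majority vote may do.

On the unconstrained graph, the first step suffices. For the normalized Hamming loss, one tuned copy of Hedge per position improves their rate $\sqrt{l\log p/T}$ to $\sqrt{\log p/T}$, the classical rate for a single position. We ask what the other two steps can gain on a general graph.

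Up to constants, for $p\le l$, the second step can gain a factor $\sqrt\rho$ and the two steps together a factor $\rho$, and neither factor can be exceeded. For long samples, $\rho$ is of order $\log\log(pl)$. Thus, the on-line approach is nearly optimal on every graph, yet no regret bound makes it optimal on all of them. This limitation concerns guarantees obtained from worst-case regret. A particular converted algorithm may do better on i.i.d. data than its regret bound indicates.

Earlier work mostly studies one of these rates at a time. Koolen et al. (2010) and Audibert et al. (2014) give optimal regret bounds for particular combinatorial sets and in the worst case over sets. The closest set-by-set result is that of Fan et al. (2025), who show that Hedge is within $O(\sqrt{\log d})$ of the optimal regret on every subset of $\{0,1\}^d$. They bound the total loss rather than each coordinate, and their comparison is between on-line algorithms. Later work on path experts treats non-additive losses (Cortes et al., 2015; 2019), while Cortes et al. (2016) and Bello et al. (2019) give batch bounds for factor graph models.

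Separations between on-line and batch learning are classical for general hypothesis classes (Littlestone, 1988; Rakhlin et al., 2015), and proper learners can be suboptimal in multi-class classification (Daniely & Shalev-Shwartz, 2014). Our setting is more rigid, since the loss is linear and the adversary controls the loss of each expert at each position. Here, standard mirror descent and a two-point lower bound limit the gap to $O(\sqrt{\log(pl)})$. We know of no published example with an unbounded gap in this setting.

Our proofs use minimax duality (Abernethy et al., 2009), standard testing arguments (Tsybakov, 2009), and trees of the kind found in majorizing measure theory (Talagrand, 2014). The root-logarithmic entropy of Section 3.3 is related to the regularizers of Negrea et al. (2021). The products in Section 4.4 are the wealth processes of coin betting (Orabona & Pál, 2016).

Section 2 states the results. Section 3 proves the bounds valid for all graphs, and Section 4 constructs the graph attaining them.

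## 2. Learning scenario

Outputs are strings of length $l$ over a finite alphabet containing $\pm1$. The loss is the fraction of incorrect positions. A *local expert* is a pair $e=(k,j)$, standing for expert $j$ at position $k$. Experts are black boxes, so an input is an arbitrary table of the predictions of all local experts.

A graph of path experts defines a set $\mathsf H\subseteq\{1,\dots,p\}^l$, and we assume $|\mathsf H|\ge2$. A local expert may label several edges, as happens after intersection with a constraint automaton (Cortes et al., 2014, Appendix A). Every set $\mathsf H$ can therefore occur. We compare three minimax quantities, all measured against the best path in $\mathsf H$:

- $R_T$ is the minimax regret of learners that choose a distribution over $\mathsf H$ before each of $T$ adversarial examples.
- $\varepsilon_T$ is the minimax expected excess risk, from $T$ i.i.d. examples, of *proper* learners, which return a distribution over $\mathsf H$.
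- $\varepsilon_T^*$ is the same quantity for *unrestricted* learners, which return any randomized predictor.

We put them on a common scale:
$$V=lR_T/\sqrt T,\qquad P=l\sqrt T\,\varepsilon_T,\qquad U=l\sqrt T\,\varepsilon_T^*.$$
Averaging the on-line distributions gives $P\le V$, and clearly $U\le P$. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constants. Logarithms are natural, and $\rho=\log(3+\min\{T,\log(pl)\})$.

**Theorem 1.** *For every $\mathsf H$ and $T$,*
$$V\le C\sqrt\rho\,P\qquad\text{and}\qquad V\le C\rho\,U.$$
*If $p=2$, then also $P\le C\sqrt\rho\,U$.*

**Theorem 2.** *For all $T\ge1$ and $2\le p\le l$, there is a set $\mathsf H$ of at most $l$ paths, using only two experts, for which*
$$V\asymp\sqrt\rho\,P\asymp\rho\,U.$$

Fix a reference path $h_0$, which belongs to $\mathsf H$ except in Section 4. Let $E$ be the set of local experts not on $h_0$. We identify a path with the set of its local experts in $E$ and put $\Delta=\max_{h\in\mathsf H}|h|\ge1$.

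The *gain* $z(e)\in\{-1,0,1\}$ of $e$ on an example is the zero-one loss of $h_0$ at the position of $e$, minus that of $e$. We write $z(h)=\sum_{e\in h}z(e)$. Differences of gains between paths are, up to sign, $l$ times the differences of their losses.

We use two standard facts. First, symmetrization for empirical risk minimization gives
$$\sqrt T\,P\le2\max_{g_1,\dots,g_T\in[-1,1]^E}\mathbb E\max_{h\in\mathsf H}\sum_{s=1}^T\sigma_sg_s(h),\tag{1}$$
where the $\sigma_s$ are independent fair signs. Second, if $\Pr(Y>x)\le e^{-x^2/2\nu^2}$ for all $x\ge0$, then integration gives
$$\mathbb E(Y-\tau)_+\le2\nu\, e^{-\tau^2/2\nu^2}\qquad(\tau\ge0).\tag{2}$$

## 3. Guarantees for all graphs

### 3.1. Two basic bounds

**Lemma 3.** $\Delta\le9U$.

*Proof.* Take $h_1\in\mathsf H$ with $|h_1|=\Delta$. Let the local experts in $h_1$ predict $-1$ and all others $+1$. On the positions of $h_1$, the labels equal one common sign with mean $\gamma$ or $-\gamma$, where $\gamma=1/(2\sqrt T)$ and the two cases are equally likely. Elsewhere, the labels are independent fair signs.

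The two laws of the sample are at total variation distance at most $\sqrt{(1+\gamma^2)^T-1}<0.54$. At each of the $\Delta$ positions, any learner therefore errs with probability at least $(1-0.54\gamma)/2$. The better of $h_0,h_1$ errs with probability $(1-\gamma)/2$. Hence $U\ge0.115\Delta$. ∎

**Lemma 4.** *There are random gain vectors $z_1,\dots,z_T$ and a random path $h^*\in\mathsf H$, on a finite probability space, such that*
$$\sqrt T\,V\le\mathbb E\,X(h^*),\qquad X=\sum_{t=1}^T(z_t-\mathbb E_{t-1}z_t),$$
*where $\mathbb E_{t-1}$ conditions on the first $t-1$ examples.*

*Proof.* The game is finite. By the minimax theorem, some law on sequences forces expected regret at least $R_T$ on every learner. Let $h^*$ be the best path in hindsight. The learner that maximizes $\mathbb E_{t-1}z_t$ at each round has expected gain at least $\mathbb E\sum_t(\mathbb E_{t-1}z_t)(h^*)$. The claim follows by subtraction. ∎

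### 3.2. Comparison with proper learners

An on-line adversary can reveal the best path in any order. The next lemma shows that a fixed distribution can imitate an adversary that reveals increasingly rare local experts. Put $a_i=4^i$.

**Lemma 5.** *Let $(\mathcal F_i)_{i=0}^m$ be a filtration of a finite probability space, with $\mathcal F_0$ trivial and $a_m\le2\sqrt T$. Let $A_i\subseteq E$ be $\mathcal F_i$-measurable, with*
$$\Pr(e\in A_i\mid\mathcal F_{i-1})\le \exp(-a_i^2/2)\quad\text{for all }e\in E.$$
*Then every random path $h^*\in\mathsf H$ satisfies $S:=\sum_{i=1}^m a_i\,\mathbb E|h^*\cap A_i|\le39P$.*

*Proof.* Put $N_i=2^{a_i^2/2}$ and $M_i=N_1\cdots N_i\le2^{8a_i^2/15}$. Build a tree in which each node of depth $i-1$ has $N_i$ children. Give each child an atom of $\mathcal F_i$, drawn independently from the conditional law given the atom of its parent. This determines a set $A_v$ at each non-root node $v$. At each leaf $\lambda$, draw a path $h_\lambda$ from the conditional law of $h^*$. Every branch then has the law of $(A_1,\dots,A_m,h^*)$.

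The *owner* of a local expert is a deepest node whose set contains it, or the root if there is none. Given a branch and its path, a fixed $e$ lies in some set off the branch with probability at most $\sum_iM_i\exp(-a_i^2/2)\le1/4$. When this does not happen and $e$ lies in a set on the branch, its owner is the deepest such node. Moreover, $a_i\ge\frac34\sum_{j\le i}a_j$.

Let $\gamma_i=a_i/(3\sqrt T)$, and define
$$G_\lambda(h)=\sum_i\gamma_i\,\big|\{e\in h:\text{the owner of }e\text{ is the depth-}i\text{ node of branch }\lambda\}\big|.$$
By the previous paragraph, we can fix a tree for which $G_\lambda(h_\lambda)$ averages at least $S/(6\sqrt T)$ over the leaves.

Define a distribution $\mathcal D_\lambda$ as follows. Each node receives an independent sign. The sign has mean $\gamma_i$ at the depth-$i$ node of branch $\lambda$, for $i\ge1$, and mean zero elsewhere. Each local expert predicts the sign of its owner, and all labels are $+1$. The risk of $h$ is $\frac12-G_\lambda(h)/(2l)$.

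Draw $\lambda$ uniformly and show the learner all signs of the $T$ examples. Let $L_\lambda$ be the likelihood ratio with respect to fair signs, under which expectation is denoted $\mathbb E_0$. Since $(1+\gamma_i^2)^T\le\sqrt{N_i}$, two leaves whose last common ancestor has depth $j$ satisfy $\mathbb E_0L_\lambda L_{\lambda'}\le\sqrt{M_j}$. For $v$ of depth $i$, let $L_v$ be the average of $L_\lambda$ over the leaves below $v$. Then
$$\mathbb E_0L_v^2\le\sum_{j\ge i}\frac{M_i}{M_j}\sqrt{M_j}\le2\sqrt{M_i}.$$
The largest posterior probability of a depth-$i$ node thus has expectation
$$M_i^{-1}\,\mathbb E_0\max_vL_v\le M_i^{-1}\Big(\sum_v\mathbb E_0L_v^2\Big)^{1/2}\le\sqrt2\,M_i^{-1/4}.$$
The learner's path $\hat h$ has at most $\Delta$ elements, so
$$\mathbb E\,G_\lambda(\hat h)\le\Delta\sum_i\gamma_i\sqrt2\,M_i^{-1/4}\le\frac{\Delta}{2\sqrt T}.$$
Hence $2P\ge S/6-\Delta/2$, and Lemma 3 completes the proof. ∎

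*Proof of $V\le C\sqrt\rho\,P$.* Let $B=\min\{T,\log(pl)\}$, and let $r\ge1$ be the least integer with $a_r>2\sqrt B$. Then $r\le T$ and $r\le C\rho$. Split the rounds of Lemma 4 into $r$ consecutive windows of length at most $n=\lceil T/r\rceil$. Let $X_w$ be the part of $X$ from window $w$, and put
$$A_{w,i}=\{e:X_w(e)\ge a_i\sqrt n\}.$$
By the Azuma–Hoeffding inequality, given the earlier windows, $e\in A_{w,i}$ has probability at most $\exp(-a_i^2/2)$. Also,
$$X_w(h^*)\le4\sqrt n\Big(\Delta+\sum_{i\ge1}a_i|h^*\cap A_{w,i}|\Big).$$

The terms with $i\ge r$ have total expectation at most $1$. Indeed, if $B=T$, these sets are empty because $|X_w(e)|\le2n$. Otherwise, $\mathbb E|A_{w,i}|\le pl\exp(-a_i^2/2)\le \exp(-a_i^2/4)$.

The pairs $(w,i)$ with $i<r$ lie on at most $2r$ diagonals $w-i=\text{const}$. Along a diagonal, time and rarity increase together, so Lemma 5 applies, with empty sets at the missing indices. Therefore
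$$\sqrt T\,V\le4\sqrt n\,(r\Delta+r+78rP)\le C\sqrt{rT}\,P.\qquad∎$$

### 3.3. Comparison with unrestricted learners

For a random path in $\mathsf H$ that contains each $e\in E$ with probability $f_e$, define
$$\phi_e=\sqrt{\min\{T,\log(1/f_e)\}},\qquad\Phi(f)=\sum_{e\in E}f_e(1+\phi_e).$$

**Lemma 6.** $\Phi(f)\le C\rho\,U$.

*Proof.* Let $\alpha_b$ be the sum of those $f_e$ that are at most $\exp(-b)$. We claim that
$$\sqrt b\,\alpha_b\le CU\qquad(1\le b\le T).\tag{3}$$
This suffices. The terms with $f_e<(pl)^{-2}$ contribute at most $2$ to $\Phi$, because $f_e(1+\phi_e)\le2\sqrt{f_e}$. The others contribute at most $2\Delta+2\sum_b\sqrt b\,\alpha_b$, where $b$ ranges over the $O(\rho)$ powers of $4$ in $[1,\min\{T,2\log(pl)\}]$.

Since $\alpha_b\le\Delta$, Lemma 3 lets us assume in (3) that $b$ exceeds a large constant. Draw $N=\lfloor e^b/2\rfloor$ independent copies $h_1,\dots,h_N$ of the random path. Let $O_v$ consist of the elements of $h_v$ that have $f_e\le \exp(-b)$ and lie on no other copy. Then $\mathbb E|O_v|\ge\alpha_b/2$. Fix copies for which the average size $\alpha$ of these sets is at least $\alpha_b/2$.

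Put $\gamma=\sqrt{b/T}/100$ and draw $\lambda\in\{1,\dots,N\}$ uniformly. To generate an example, draw fair signs $s_1,\dots,s_N$ and then a sign $\sigma$ with conditional mean $\gamma(s_\lambda-\frac12)$. Local experts in $O_v$ predict $-s_v$, and all others predict $+1$. The label is $-\sigma$ on the at most $N\alpha$ positions met by the sets $O_v$, and an independent fair sign elsewhere. The path $h_\lambda$ has expected gain $\gamma|O_\lambda|/4$.

Show the learner all signs of the sample, and let $q$ be the posterior law of $\lambda$. At each of those positions, its expected gain over $h_0$ is at most
$$\gamma\,\mathbb E\Big(\sum_vq_vs_v-\tfrac12\Big)_+\le\frac\gamma2\,\mathbb E\exp\Big(-\frac1{8\max_vq_v}\Big),$$
by Hoeffding's inequality for the fresh signs $s_v$.

The log-likelihood ratio of $v$ against $\lambda$ is a sum of $T$ independent terms, each bounded by $3\gamma$ in absolute value and with mean in $[-5\gamma^2,0]$. It exceeds $b/4$ in absolute value with probability at most $2e^{-3b}$. Thus $\max_vq_v\le e^{b/2}/N\le4e^{-b/2}$, except with probability at most $e^{-2b}$. The learner's total expected gain is at most
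$$N\alpha\,\frac\gamma2\Big(e^{-2b}+\exp(-e^{b/2}/32)\Big)\le\frac{\gamma\alpha}8.$$
Hence $U\ge\sqrt T\gamma\alpha/8$, which proves (3). ∎

*Proof of $V\le C\rho\,U$.* Take $X$ and $h^*$ from Lemma 4. Let $f$ be the marginals of $h^*$, and put $\tau_e=2\sqrt T\phi_e$. If $\phi_e=\sqrt T$, then $X(e)\le\tau_e$. Otherwise, (2) gives $\mathbb E(X(e)-\tau_e)_+\le2\sqrt Tf_e$. So $\mathbb EX(h^*)\le2\sqrt T\,\Phi(f)$, and Lemma 6 applies. ∎

*Proof of $P\le C\sqrt\rho\,U$ for $p=2$.* Take maximizers $g_t$ in (1), and put $X=\sum_t\sigma_tg_t$. Let $h^*$ maximize $X(h)$, and let $f$ be its marginals. Set
$$\eta=\frac1{2\sqrt\rho},\qquad\tau_e=\frac{2\eta^2\phi_e}{\sqrt T}\le\frac12.$$
Each position carries exactly one element of $E$. With a constant input on which the two experts always disagree, the labels can realize any gain vector in $\{\pm1\}^E$.

Given $\sigma$, generate an example by drawing a uniform index $t$, a sign $s$ of mean $\eta\sigma_t$, and gains of conditional means $sg_t(e)/2-\tau_e$. The mean gain vector is $\eta X/(2T)-\tau$. Averaged over $\sigma$, the path $h^*$ gains at least $\eta P/(4\sqrt T)-\sum_ef_e\tau_e$.

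Show the learner the pairs $(t,s)$ of its sample, and let $S_t$ be the sum of the signs with index $t$. The posterior mean of $\sigma_t$ is $m_t=\tanh(S_t\operatorname{artanh}\eta)$, so $|m_t|\le2\eta|S_t|$. The learner gains at most $\sum_e\mathbb E(Y_e-\tau_e)_+$, where
$$Y_e=\frac\eta{2T}\sum_tm_tg_t(e),\qquad|Y_e|\le\eta^2.$$
The law of $(S_t)$ is invariant under sign changes of coordinates. Consequently,
$$\mathbb E\exp(\theta Y_e)\le\mathbb E\prod_t\cosh(\theta\eta^2S_t/T)=\mathbb E\exp\Big(\frac{\theta\eta^2}T\sum_tS_t\Big)\le\exp(\theta^2\eta^4/T).$$
The last step applies Hoeffding's lemma first to the signs given $\sigma$, and then to $\sigma$. By (2) and $|Y_e|\le\eta^2$, we get $\mathbb E(Y_e-\tau_e)_+\le3\eta^2f_e/\sqrt T$. Hence $U\ge\eta P/4-3\eta^2\Phi(f)$. Lemma 6 gives $P\le C\sqrt\rho\,U$, completing the proof of Theorem 1. ∎

## 4. A graph separating the three rates

### 4.1. Path experts

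Let $r$ be the largest integer with $4^{7r}\le\min\{T,\log l\}$. If $r$ is below an absolute constant, then so is $\rho$, and Theorem 2 follows from Theorem 1 for any two paths. We therefore assume that $r$ is large. Then $r\asymp\rho$, since $p\le l$. Put
$$\Lambda=4^r,\qquad d=r^2,\qquad\beta_i=r^24^i,\qquad b_i=d\beta_i\qquad(1\le i\le r).$$

Paths are indexed by words $c=(c_1,\dots,c_d)$. Each letter is a tuple $c_t=(c_{t,1},\dots,c_{t,r})$ with $c_{t,i}\in\{\pm1\}^{\beta_i}$. There are at most $2^{2b_r}$ prefixes of words, and we identify them with distinct elements of the field of that size.

The block $E_i$ of positions at *scale* $i$ consists of $2^{b_i+r-i}$ copies of each polynomial of degree less than $2d$ over this field. For $e\in E_i$ and a prefix $w$, let $\pi_e(w)\in\{\pm1\}^{\beta_i}$ be the first $\beta_i$ bits of the value of the polynomial at $w$. For uniform $e\in E_i$, these strings are uniform and $2d$-wise independent. Define
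$$A_i(c_{\le t})=\{e\in E_i:\pi_e(c_{<s})=c_{s,i}\text{ for all }s\le t\},$$
a set of density $2^{-t\beta_i}$ in $E_i$.

The path $h_c$ uses expert 2 on $\bigcup_iA_i(c)$ and expert 1 everywhere else, and $\mathsf H=\{h_c\}$. The reference path $h_0$ always uses expert 1. The number $m$ of positions in the blocks satisfies $\log m\le6r^64^r\le\Lambda^2/8$, and $|\mathsf H|\le m\le l$. All our learners use expert 1 outside the blocks, so we regard gain vectors as elements of $[-1,1]^m$.

The size $l_i=|A_i(c)|=2^{4db_r+r-i}$ does not depend on $c$. Moreover,
$$u:=l_i\sqrt{b_i}\ \text{ does not depend on }i,\qquad\Delta=\sum_il_i\le u.$$
We will prove
$$V\ge ru/2,\qquad P\le C\sqrt r\,u,\qquad U\le Cu.\tag{4}$$
Together with the first two inequalities of Theorem 1, these give $V\asymp ru$, $P\asymp\sqrt r\,u$ and $U\asymp u$, which is Theorem 2.

### 4.2. On-line lower bound

**Proposition 7.** $V\ge ru/2$.

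*Proof.* The adversary builds a word $c$ in $d$ phases of $\lfloor T/d\rfloor$ rounds, working on all scales at once. For scale $i$, it divides phase $t$ into $\beta_i$ intervals of $\lfloor T/b_i\rfloor$ rounds. In each round of the $s$th interval, it draws a fresh fair sign $\sigma$ and sets $z(e)=\sigma\,\pi_e(c_{<t})_s$ on $E_i$. It then defines bit $s$ of $c_{t,i}$ as the majority of these signs, breaking ties arbitrarily. Leftover rounds have gain zero.

Every learner has expected gain zero. In each interval, each $e\in A_i(c)$ gains the absolute value of the sum of the signs. By Khintchine's inequality, $h_c$ has expected gain at least
$$\sum_il_ib_i\sqrt{\lfloor T/b_i\rfloor/2}\ge ru\sqrt T/2.\qquad∎$$

### 4.3. Batch guarantee for a proper learner

The adversary above used new gain vectors after each prefix. A fixed gain vector can be correlated with only a few prefixes.

For $|w|<d$ and $a\in\{\pm1\}^{\beta_i}$, define the *cell* $A_i(w,a)=\{e\in A_i(w):\pi_e(w)=a\}$. Write $z[A]$ for the average of $z$ over $A$, and put
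$$\delta_i(w,a;z)=z[A_i(w,a)]-z[A_i(w)].$$

**Lemma 8.** *For every prefix $w_0$ and $|w_0|\le t<d$,*
$$\sum_{w}\sum_a\delta_i(w,a;z)^2\le2^{(t-|w_0|+1)\beta_i}\|z\|_\infty^2,$$
*where $w$ ranges over the extensions of $w_0$ of length $t$.*

*Proof.* Work in $L^2$ of the uniform measure on $A_i(w_0)$. To each $w$ associate the space of functions $\mathbf 1_{A_i(w)}(e)\,\varphi(\pi_e(w))$ with $\varphi$ of mean zero. Two such spaces involve at most $2d$ prefixes, so they are orthogonal by independence. The projection of $z$ on the space of $w$ equals $\delta_i(w,a;z)$ on the cell $A_i(w,a)$, which has measure $2^{-(t-|w_0|+1)\beta_i}$. The claim is Bessel's inequality. ∎

A *marking* consists of sets $\mathcal M_1,\dots,\mathcal M_r$ of prefixes of length less than $d$. It is *sparse* if, for all $i$, $w_0$ and $t\ge|w_0|$, at most $2^{(t-|w_0|+2)\beta_i}$ extensions of $w_0$ of length $t$ belong to $\mathcal M_i$.

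Fix a sparse marking and a word $c$. Put $t_0=0$. Let $t_j$ be the length of the longest prefix of $c$ in $\mathcal M_1\cup\dots\cup\mathcal M_j$, or $0$ if there is none. The *candidate of $c$ at scale $j$* is the tuple
$$v_j=(t_1,\dots,t_j,\ c_{\le t_j},\ c_{t_j+1,j}).$$
We associate with it a cell and two numbers:
$$A(v_j)=A_j(c_{\le t_j},c_{t_j+1,j}),\qquad n(v_j)=\sum_{i\le j}(t_i-t_{i-1}+5)\beta_i,\qquad\kappa(v_j)=(d-t_j-1)\beta_j.$$
The number $n(v_j)$ serves as a description length, and $|A(v_j)|=2^{\kappa(v_j)}l_j$. Telescoping gives
$$z(h_c)=\sum_jl_j\,z[A(v_j)]+\sum_jl_j\sum_{t_j<t<d}\delta_j(c_{\le t},c_{t+1,j};z).\tag{5}$$
We call the last double sum the *remainder*. None of its prefixes at scale $j$ belongs to $\mathcal M_j$.

**Lemma 9.** *For a sparse marking, the distinct candidates at each scale satisfy $\sum_v\exp(-n(v))\le1/\Lambda$. For every word,*
$$\sum_jl_j\sqrt{n(v_j)}\le C\sqrt r\,u,\qquad\sum_jl_j\frac{n(v_j)}{\sqrt{n(v_j)+\kappa(v_j)}}\le11u.$$

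*Proof.* The prefix $c_{\le t_i}$ either equals $c_{\le t_{i-1}}$ or is an extension of it in $\mathcal M_i$. So at most $2^{\beta_j}\prod_{i\le j}2^{(t_i-t_{i-1}+2)\beta_i}$ candidates share a given $(t_1,\dots,t_j)$. There are at most $d^j\le\prod_{i\le j}2^{\beta_i}$ such tuples. Hence $\sum_v2^{-n(v)}\le2^{-\beta_1}\le1/\Lambda$.

Write $x_j=n(v_j)/\beta_j=\sum_{i\le j}4^{i-j}(t_i-t_{i-1}+5)$, and note that $l_j\sqrt{\beta_j}=u/r$. Since $\sum_jx_j\le\frac43(d+5r)\le Cr^2$, the first displayed bound follows from the Cauchy–Schwarz inequality.

For the second, put $y_j=x_j+d-t_j-1$. Then $y_j\ge1$, and $y_j\ge4^{i-j}(d-t_{i-1})$ for every $i\le j$. Therefore
$$\sum_j\frac{x_j}{\sqrt{y_j}}\le7r+2\sum_i\frac{t_i-t_{i-1}}{\sqrt{d-t_{i-1}}}\le7r+4\sqrt d=11r.$$
Multiplying by $u/r$ gives the claim. ∎

**Proposition 10.** $P\le C\sqrt r\,u$.

*Proof.* Fix $g_1,\dots,g_T$ in (1), and let $X=\sum_s\sigma_sg_s$. Put $w$ in $\mathcal M_i$ if $\frac1T\sum_s\delta_i(w,a;g_s)^2\ge\Lambda^{-4}$ for some $a$. This marking is sparse by Lemma 8, since $\Lambda^4\le2^{\beta_1}$.

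Apply (5) to $X$. The remainder is a Rademacher sum whose coefficient vector has norm at most $\sqrt T\Delta d\Lambda^{-2}$. Its maximum over the at most $2^{2b_r}$ words has expectation at most $2\sqrt{b_rT}\,\Delta d\Lambda^{-2}\le\sqrt T u$.

At each scale, (2) and Lemma 9 give
$$\mathbb E\max_v\Big(X[A(v)]-\sqrt{2Tn(v)}\Big)_+\le\sqrt T.$$
The first displayed bound of Lemma 9 now yields $\mathbb E\max_cX(h_c)\le C\sqrt{rT}\,u$. ∎

### 4.4. Batch guarantee for an unrestricted learner

An unrestricted learner can use expert 2 on an entire cell, which is $2^{\kappa}$ times larger than the corresponding part of a path. It can then match the gain of that path even if it selects the cell only rarely. The next lemma uses this to reduce the usual selection cost $\sqrt n$ to $n/\sqrt{n+\kappa}$.

**Lemma 11.** *Consider finitely many candidates with $n(v)\ge1$, $0\le\kappa(v)\le N$ and $\sum_v\exp(-n(v))\le1/\Lambda$. We observe $N$ i.i.d. vectors with coordinates $\xi_s(v)\in[-1,1]$ and means $|\mu_v|\le2\Lambda/\sqrt N$. From these, one can compute weights $\omega_v\ge0$ of sum at most $1$ such that, for every $v^*$,*
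$$\mathbb E\sum_v\omega_v2^{\kappa(v)}\mu_v\ge\mu_{v^*}-\frac C{\sqrt N}\Big(1+\frac{n(v^*)}{\sqrt{n(v^*)+\kappa(v^*)}}\Big).$$

*Proof.* We add the weights produced by two rules, and call the left-hand side their gain.

The first rule is penalized selection. It finds the candidate maximizing its empirical mean minus $\sqrt{2n(v)/N}$. If this score is positive, it gives that candidate weight $(1-1/\Lambda)2^{-\kappa(v)}$. By (2), the largest amount by which a score exceeds its true mean has expected positive part at most $2/\sqrt N$. The factor $1-1/\Lambda$ costs at most $2/\sqrt N$. So this rule gains at least
$$\Big(\mu_{v^*}-\sqrt{2n(v^*)/N}\Big)_+-4/\sqrt N.\tag{6}$$

The second rule bets on every candidate with $\kappa\ge20n$, where we omit the argument $v$. It sets
$$\eta=\sqrt{\frac\kappa{10N}},\qquad W=\prod_{s=1}^N(1+\eta\xi_s),$$
and gives the candidate weight $e^{-n}\min\{1,2^{-\kappa}W\}$. These weights sum to at most $1/\Lambda$. The candidate contributes $e^{-n}\mu\,\mathbb E\min\{2^\kappa,W\}$ to the gain, and $\mathbb EW=(1+\eta\mu)^N$.

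If $\mu<0$, the contribution is at least $-e^{-n}|\mu|e^{-N\eta|\mu|}\ge-e^{-n}/\sqrt N$. All negative contributions thus total at least $-1/\sqrt N$.

Now suppose $\mu\ge\mu_0:=4n/(N\eta)$. Then $\mathbb EW\ge e^{2n}\ge2e^n$, and
$$\mathbb EW^2\le\big((1+\eta\mu)^2+\eta^2\big)^N\le(\mathbb EW)^2e^{\kappa/10}.$$
Apply the inequality $\min\{K,x\}\ge x-x^2/(4K)$ to $x=2e^nW/\mathbb EW\le W$. This gives
$$\mathbb E\min\{2^\kappa,W\}\ge2e^n-e^{2n+\kappa/10}2^{-\kappa}\ge e^n,$$
so the candidate contributes at least $\mu$.

The second rule therefore always gains at least $-1/\sqrt N$. If $\kappa(v^*)\ge20n(v^*)$, it gains at least $\mu_{v^*}-\mu_0-1/\sqrt N$, with $\mu_0=4\sqrt{10}\,n(v^*)/\sqrt{N\kappa(v^*)}$. Adding (6) proves the lemma in that case. Otherwise, $\sqrt{n(v^*)}\le\sqrt{21}\,n(v^*)/\sqrt{n(v^*)+\kappa(v^*)}$, and (6) supplies the required gain. ∎

**Algorithm 1.** Split the sample into three parts of size $N=\lfloor T/3\rfloor$, and put $\zeta=\Lambda/\sqrt N$.

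1. On the first part, *decide* each position whose empirical mean gain exceeds $\zeta$ in absolute value, in favor of the empirically better expert. Replace the gains of decided positions by zero in the other two parts.
2. Let $z_1,\dots,z_N$ be the second part and $\hat\mu$ its mean. If $\|\hat\mu\|_\infty>3\zeta$, use the empty marking. Otherwise, put $w$ in $\mathcal M_i$ if, for some $a$,
$$N\delta_i(w,a;\hat\mu)^2+\frac1N\sum_s\delta_i(w,a;z_s)^2\ge\Lambda^{-4}.$$
3. At each scale, apply Lemma 11 to the averages of the third part over the cells of the candidates. At each undecided position $e$, use expert 2 with probability $\sum_{v:\,e\in A(v)}\omega_v$.

The output is a random path of the unconstrained graph, usually outside $\mathsf H$.

**Proposition 12.** *Algorithm 1 has expected excess risk at most $Cu/(l\sqrt T)$ under every distribution. Hence $U\le Cu$.*

*Proof.* Let $\mu$ be the mean gain vector and $h_c$ a best path. Note that $N\ge\Lambda^6\ge b_r$.

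*Step 1.* A decided position loses gain relative to $h_c$ only if the decision is wrong. By Hoeffding's inequality, wrong decisions cost in expectation at most
$$\sum_e|\mu(e)|\exp\big(-N(|\mu(e)|+\zeta)^2/2\big)\le m\exp(-\Lambda^2/2)/\sqrt N\le1/\sqrt N.$$
On the undecided positions, the gains of any two choices differ by at most $m$ times the largest $|\mu(e)|$ there. The event that this largest value exceeds $2\zeta$ therefore costs at most
$$m\sum_{e:\,|\mu(e)|>2\zeta}|\mu(e)|\exp(-N\mu(e)^2/8)\le2m^2\zeta\exp(-\Lambda^2/2)\le1/\sqrt N.$$
We may thus condition on the first part, set $\mu$ to zero on the decided positions, and assume $\|\mu\|_\infty\le2\zeta$.

*Step 2.* The marking is always sparse, by Lemma 8 and $(9\Lambda^2+1)\Lambda^4\le2^{\beta_1}$. We bound the remainder of (5) for $z=\mu$.

Fix $j$ and $t$, and let $Y=\delta_j(c_{\le t},c_{t+1,j};z)\in[-2,2]$ for a random example $z$. Suppose $|\mathbb EY|\ge1/(\Lambda\sqrt N)$. We claim that the test of Step 2 misses this prefix with probability at most $8\Lambda^{-2}$.

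- If $\mathbb EY^2\ge2\Lambda^{-4}$, a miss makes the empirical mean of $Y^2$ less than half its expectation. Since $\operatorname{Var}(Y^2)\le4\mathbb EY^2$, Chebyshev's inequality bounds the probability by $8\Lambda^4/N\le8\Lambda^{-2}$.
- Otherwise, a miss makes the empirical mean of $Y$ deviate from $\mathbb EY$ by at least $1/(2\Lambda\sqrt N)$. Chebyshev's inequality again gives $8\Lambda^{-2}$.

There are $r^3$ pairs $(j,t)$, and $\Pr(\|\hat\mu\|_\infty>3\zeta)\le2m\exp(-\Lambda^2/2)\le1/\Lambda$. So, with probability at least $1-2/\Lambda$, every increment in the remainder is at most $1/(\Lambda\sqrt N)$, and the remainder is at most $\Delta d/(\Lambda\sqrt N)\le\Delta/\sqrt N$. By (5), it is always at most $4\zeta\Delta$. Its expectation is therefore at most $9\Delta/\sqrt N$.

*Step 3.* Given the marking, the expected gain at scale $j$ is $l_j\,\mathbb E\sum_v\omega_v2^{\kappa(v)}\mu[A(v)]$. Apply Lemma 11 with $v^*=v_j$, the candidate of $c$, and sum over $j$. By the second displayed bound of Lemma 9, the total is at least
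$$\sum_jl_j\,\mu[A(v_j)]-C(\Delta+11u)/\sqrt N.$$
By (5) and Step 2, its expectation is at least $\mu(h_c)-Cu/\sqrt T$. ∎

Propositions 7, 10 and 12 establish (4), and hence Theorem 2.

## 5. Conclusion

For path experts under the Hamming loss, an optimal regret bound loses at most a factor of order $\sqrt\rho$ against proper batch learners and of order $\rho$ against unrestricted ones. For $p\le l$, both losses occur on the same graph. That graph also shows that leaving the convex hull of the admissible paths can improve the minimax rate by an unbounded factor, although the loss is linear.

These factors grow very slowly, so the results largely support the on-line approach of Cortes et al. (2014), provided that the on-line algorithm is optimal for the graph. Our comparison is statistical and does not supply an efficient optimal algorithm for a general graph. We proved $P\le C\sqrt\rho\,U$ only for two experts. For more experts, Theorem 1 gives $P\le C\rho\,U$, and we do not know the sharp factor.

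## References

Abernethy, J., Agarwal, A., Bartlett, P., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

Bello, K., Ghoshal, A., and Honorio, J. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.

Cortes, C., Kuznetsov, V., and Mohri, M. Ensemble methods for structured prediction. In *ICML*, 2014.

Cortes, C., Kuznetsov, V., Mohri, M., and Warmuth, M. On-line learning algorithms for path experts with non-additive losses. In *COLT*, 2015.

Cortes, C., Kuznetsov, V., Mohri, M., and Yang, S. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

Cortes, C., Kuznetsov, V., Mohri, M., Rahmanian, H., and Warmuth, M. Online non-additive path learning under full and partial information. In *ALT*, 2019.

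Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. In *COLT*, 2014.

Fan, Z., Maiti, A., Jamieson, K., Ratliff, L., and Farina, G. On the universal near optimality of Hedge in combinatorial settings. In *NeurIPS*, 2025.

Koolen, W., Warmuth, M., and Kivinen, J. Hedging structured concepts. In *COLT*, 2010.

Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F., and Roy, D. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *NeurIPS*, 2021.

Orabona, F. and Pál, D. Coin betting and parameter-free online learning. In *NIPS*, 2016.

Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 16, 2015.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

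Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
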